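# Denser Programs Compress More: The Shape of Semantic Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a Horn theory, declare each of $N$ candidate facts independently with probability $p$, and let $R$ be the meaning of the resulting program $F$. The *semantic compression rate* $H(R)/H(F)$ is the share of the program's bits that its meaning retains. Tiwari et al. (2026) found a threshold for this rate when the theory is transitive closure. We ask what shapes the rate can take, as a function of $p$, for an arbitrary theory. We prove that it never increases, and that it decreases strictly unless the theory is trivial. This holds for every closure operator on a finite set, for Shannon entropy and for every Rényi entropy of order below one. Reimer's average set size theorem is a limiting case. Conversely, every continuous nonincreasing curve with values in $[0,1]$ is a uniform limit of compression rates. For transitive closure on $m$ constants with $p=c/m$, $c>1$, we determine the curve: the redundancy $1-H(R)/H(F)$ tends to $\zeta^2(2-\zeta)^2$, where $\zeta>0$ solves $1-\zeta=e^{-c\zeta}$. At $c=1$ it has order $m^{-2/3}$.

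## 1 Introduction

A receiver who knows the rules of a logic program does not need its exact list of facts. Any list with the same consequences will do. Sending the meaning is therefore cheaper than sending the program, by an amount that depends on the rules and on how many facts are declared.

Let $\mathrm{BK}$ be a set of definite clauses and let $L$ be a set of $N\ge1$ ground facts. We call the pair a *fact template*. Its semantics and its class of meanings are
$$
\mu:2^L\to2^L,\qquad \mu(F)=\operatorname{lhm}(\mathrm{BK}\cup F)\cap L,\qquad \Omega=\operatorname{im}\mu ,
$$
where $\operatorname{lhm}$ is the least Herbrand model. Intersecting with $L$ loses nothing, because $F$ and $\mu(F)$ have the same least model. Let $F$ contain each fact independently with probability $p$, and put $R=\mu(F)$.

Tiwari et al. (2026, Theorem 4) studied $H(R)/H(F)$ for transitive closure at $p=c/m$. They showed that the redundancy $1-H(R)/H(F)$ vanishes for $c<1$ and is asymptotically at least $2\zeta^2(1-\zeta)$ for $c>1$. This bound rises and then falls back to zero as $c$ grows, while their simulated curve keeps rising. The contrast suggests a general question. *Is there any Horn theory under which a denser random program is less compressible?*

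**What is known and what is added.** Extra facts can only create derivations, so the probability that a given fact is derivable increases with $p$. This coupling does not control the rate. Both $H(R)$ and $H(F)$ rise and then fall, and their ratio can increase if one randomizes rules in place of facts (Remark 1). We show that

*(i)* the rate is nonincreasing for every fact template and every Rényi order $0<\alpha\le1$ (Theorem 1);

*(ii)* monotonicity is the only constraint on continuous limit curves (Theorem 2);

*(iii)* for transitive closure, the redundancy is always within a factor $4$ of the fraction of derivable facts, and its supercritical limit is $\zeta^2(2-\zeta)^2$ (Theorem 3).

All proofs are given in Appendix A.

**Related work.** Four lines of work are relevant.

**1.** *Compression with deduction.* Lastras et al. (2023) study the communication of logical statements to a receiver who can reason. Xu (2026) develops a rate-distortion theory in which fidelity means preserving the closure. There the source emits single statements from a fixed knowledge base. The random-program model and the rate used here are those of Tiwari et al. (2026).

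**2.** *Union-closed families.* The complements of the members of $\Omega$ form a union-closed family. Reimer (2003) bounded the average set size in such a family by a compression argument, which is the model for our proof of Lemma 2. Gilmer (2022) brought entropy to Frankl's conjecture. The monotonicity of $h(x^2)/h(x)$, for the binary entropy $h$, is stated by Pebody (2022) and is a two-fact case of Theorem 1. Gendler (2025) treats other union-closed questions under biased measures.

**3.** *Entropy monotonicity.* Results of this kind are known for sums of independent variables (Artstein et al., 2004; Hillion and Johnson, 2018). Here addition is replaced by the join of a lattice. We use standard tools: Han's inequality and tensorization (Boucheron et al., 2013), and interpolation along a Markov semigroup (Bakry et al., 2014).

**4.** *Random digraphs.* Theorem 3 rests on the description of the giant strong component by Karp (1990) and Łuczak (1990).

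## 2 Preliminaries: random programs and their closures

The map $\mu$ is a closure operator: it is monotone, $F\subseteq\mu(F)$, and $\mu(\mu(F))=\mu(F)$. Every closure operator on $L$ arises this way, by taking a rule $i\leftarrow A$ for each $i$ in the closure of $A$. We call the members of $\Omega$ *closed*.

Number the facts $1,\dots,N$, and write $F+i=F\cup\{i\}$ and $F-i=F\setminus\{i\}$. Logarithms are natural, $0<p<1$, $q=1-p$, and $\pi(r)=\Pr[R=r]$. The Rényi entropy is $H_\alpha(R)=\frac1{1-\alpha}\ln\sum_r\pi(r)^\alpha$, with $H_1=H$.

**Definition 1 (Rate and redundancy).**
$$
\operatorname{rate}_\alpha(p)=\frac{H_\alpha(R)}{H_\alpha(F)},\qquad \operatorname{red}(p)=1-\operatorname{rate}_1(p)=\frac{H(F\mid R)}{H(F)} .
$$

The orders $0<\alpha<1$ give the optimal cost of coding when long codewords are penalized exponentially (Campbell, 1965). They interpolate between Shannon entropy and the semantic capacity $\ln|\Omega|$.

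**Example 1 (Two names for one tie).** Let $L=\{\mathrm{friend}(A,B),\mathrm{friend}(B,A)\}$, and let $\mathrm{BK}$ say that friendship is symmetric. Then $\Omega=\{\emptyset,L\}$ and $\operatorname{rate}_1(p)=h(q^2)/(2h(q))$, which goes from $1$ to $0$.

Call $i$ *dead* at $F$ if $i\in\mu(F-i)$, and *live* otherwise. A fact may follow from the rest of the program, or only from the rest of the meaning. Accordingly, put
$$
\delta(p)=\frac1N\sum_i\Pr[i\in\mu(F-i)],\qquad
\delta^*(p)=\frac1N\sum_i\Pr\big[i\in\mu(\mu(F+i)-i)\big].
$$
The first quantity equals $\mathbb E|R\setminus F|/\mathbb E|L\setminus F|$, so it is a normalized semantic extent. Call a template *acyclic* if no atom depends on itself through ground rules that fire in $\mathrm{BK}\cup L$.

**Proposition 1 (Redundancy and extent).** *For every fact template, $\delta\le\operatorname{red}\le\delta^*$. For an acyclic template all three are equal.*

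Both bounds are nondecreasing in $p$, which settles the Shannon question for acyclic templates. In general they can be far apart. In Example 1 they are $p$ and $1$.

## 3 General Model: Compression is monotone

**Theorem 1 (Monotonicity of semantic compression).** *For every fact template and every $0<\alpha\le1$, the function $\operatorname{rate}_\alpha$ is nonincreasing on $(0,1)$. It is strictly decreasing unless $\mu(F)=F\cup\mu(\emptyset)$ for all $F$.*

Since the closure operator is arbitrary, the theorem applies beyond logic. One can take $R$ to be the partition into clusters in bond percolation on a finite graph, the span of a random subset of given vectors, or the final infected set in bootstrap percolation.

The derivative of the rate can be written as a sum over *steps*. A step is a pair $(b,i)$ with $b$ closed and $i\notin b$, and it leads to $b^i=\mu(b+i)$. Because $H_\alpha(F)$ peaks at $p=\frac12$, we need a lower bound on $H_\alpha(R)$ to the left of $\frac12$ and an upper bound to the right. Each must be an equality when $\mu$ is the identity. The next two lemmas provide them. Put
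$$
\phi(x)=(1+x)\ln(1+x)-x\ln x=\int_0^1\ln(1+x/y)\,dy .
$$

**Lemma 1 (Entropy from steps).** *Let $\nu$ be a strictly positive probability distribution on $\Omega$, and let $f=\nu/\pi$. Then*
$$
H(\nu)\ \ge\ \frac pq\sum_{(b,i):\ f(b)\le f(b^i)}\pi(b)\,f(b^i)\;\phi\!\left(\frac{\nu(b)}{\nu(b^i)}\right).
$$

For $0<\alpha<1$ we use the tilted quantities
$$
Z=\sum_r\pi(r)^\alpha,\qquad \nu(r)=\frac{\pi(r)^\alpha}{Z},\qquad z=p^\alpha+q^\alpha,\qquad \bar p=\frac{p^\alpha}z,\qquad \bar q=\frac{q^\alpha}z. \tag{1}
$$

**Lemma 2 (Entropy from missing facts).** *Let $0<\alpha<1$ and $p>\frac12$, and put $U=\sum_r\nu(r)(N-|r|)$. Then $\ln Z\le(U/\bar q)\ln z$.*

Letting $\alpha\to0$ and $p\to1$ together shows that Theorem 1 contains a classical result.

**Corollary 1 (Reimer's theorem as a limit).** *Let $\mathcal A\subseteq 2^L$ be union-closed, with $\emptyset\in\mathcal A$. Then $\ln\big(\sum_{A\in\mathcal A}\lambda^{|A|}\big)/\ln(1+\lambda)$ is nondecreasing for $0<\lambda\le1$. In particular (Reimer, 2003), the members of $\mathcal A$ have average size at least $\frac12\log_2|\mathcal A|$.*

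No further property, such as convexity or a sharp threshold, is forced on the limit curves.

**Theorem 2 (Every monotone curve occurs).** *A continuous function $g:[0,1]\to[0,1]$ is a uniform limit on $(0,1)$ of functions $\operatorname{rate}_1$ of fact templates if and only if it is nonincreasing.*

**Remark 1 (Random rules).** It matters that the random clauses are facts. Let $\mathrm{BK}=\{r_0\}$, and switch on each rule $r_j\leftarrow r_{j-1}$, $1\le j\le n$, with probability $p$. Then $H(R)=h(p)(1+p+\dots+p^{n-1})$, so for $n\ge2$ the rate increases with $p$.

**Open Problem 1.** Does Theorem 1 hold for $\alpha>1$? The case $\alpha=2$ concerns the probability that two independent random programs are synonyms.

## 4 Transitive-Closure Model: The exact compression curve

Let $L$ consist of the $N=m(m-1)$ arcs $(u,v)$, $u\ne v$, on $m\ge3$ constants, and let $\mathrm{BK}$ be transitivity. Then $F$ is the random digraph $\mathcal D(m,p)$ and $R$ is its reachability relation.

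**Theorem 3 (Redundancy of a random digraph).**

*(i) For all $m$ and $p$, $\ \delta(p)\le\operatorname{red}(p)\le4\delta(p)$.*

*(ii) Fix $c>0$ and let $m\to\infty$. With $\zeta$ the positive root of $1-\zeta=e^{-c\zeta}$ for $c>1$,*
$$
\operatorname{red}(c/m)=\begin{cases}\Theta(m^{-1}),&c<1,\\ \Theta(m^{-2/3}),&c=1,\\ \zeta^2(2-\zeta)^2+o(1),&c>1.\end{cases}
$$

Part (i) explains why extent and compression share a threshold. Its constant $4$ is optimal, since $\delta(c/m)\to\zeta^2$ and $\zeta\to0$ as $c\downarrow1$.

The limit in (ii) has a simple reading. An arc is forgotten when one of its endpoints reaches the giant component and one of its endpoints is reached from it. Each condition has limiting probability $1-(1-\zeta)^2$.

| $c$ | 1.5 | 2 | 3 |
|---|---|---|---|
| lower bound of Tiwari et al. | 0.28 | 0.26 | 0.11 |
| their simulation, $m=1000$ | 0.57 | 0.85 | 0.97 |
| limit, Theorem 3 | 0.68 | 0.92 | 0.99 |

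Slow convergence is to be expected, because the limit discards terms of order $m$ against $H(F)\sim cm\ln m$.

## 5 Concluding remarks

Under independent facts of a common probability, raising the density never lowers the share of a program that its meaning discards. This law holds for every Horn theory at every finite size, and it characterizes the continuous limit curves. For transitive closure, the share is asymptotically the fraction of arcs that can be rerouted through the giant component. Besides Open Problem 1, it would be interesting to find the scaling function of the redundancy in the critical window.

## A Full proofs

### A.1 Redundancy and extent (Proposition 1)

Let $X_i=\mathbf 1[i\in F]$. By the chain rule,
$$
\sum_iH(X_i\mid F-i,R)\ \le\ H(F\mid R)\ \le\ \sum_iH(X_i\mid R).
$$
Given $F-i$, the meaning reveals $X_i$ if $i$ is live, and says nothing about it if $i$ is dead. So the left side equals $Nh(p)\delta=H(F)\delta$.

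For the right side, note that $\sigma=\mu(F+i)=\mu(R+i)$ is a function of $R$ and is independent of $X_i$. If $i\notin\mu(\sigma-i)$, then $i$ is live and $X_i=\mathbf 1[i\in R]$. Hence $H(X_i\mid R)\le h(p)\Pr[i\in\mu(\sigma-i)]$, which gives the upper bound.

Now suppose the template is acyclic, and let $B$ be the set of atoms on which $i$ depends, directly or indirectly. Then $i\notin B$, and derivations of atoms of $B$ stay inside $B$. So $\sigma\cap B\subseteq\mu(F-i)$. A derivation of $i$ from $\sigma-i$ uses only the facts in $\sigma\cap B$. Thus $i\in\mu(\sigma-i)$ implies $i\in\mu(F-i)$, and $\delta^*\le\delta$. ∎

### A.2 Entropy from steps (Lemma 1)

For a step $(b,i)$, the map $F\mapsto F+i$ sends the programs with meaning $b$ injectively to programs with meaning $b^i$. It multiplies probabilities by $p/q$. Therefore
$$
\pi(b)/\pi(b^i)\ \le\ \xi:=q/p . \tag{2}
$$

*Step 1: interpolation.* Let the facts arrive at independent exponential times of mean $1$, and let $F_s$ be the set that has arrived by time $s$. For $t=\ln(1/q)$, the set $F_t$ has the law of $F$. For $0\le s\le t$ and $A\subseteq L$, define a vector $w(s,A)$ indexed by $\Omega$ by
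$$
w_r(s,A)=f(r)\Pr[\mu(A\cup F_{t-s})=r].
$$
For $s<t$, this coordinate is positive exactly when $r\supseteq A$. Abbreviate $w=w(s,F_s)$, $w^i=w(s,F_s+i)$ and $|w|=\sum_rw_r$, and set
$$
\Phi(s)=\mathbb E\sum_rw_r\ln\frac{|w|}{w_r}.
$$
Then $\Phi$ is continuous, $\Phi(0)=H(\nu)$ and $\Phi(t)=0$. The Kolmogorov equations are
$$
\partial_sw(s,A)=-\sum_i\big(w(s,A+i)-w(s,A)\big),\qquad
\frac{d}{ds}\mathbb E\,g(F_s)=\sum_i\mathbb E\big[g(F_s+i)-g(F_s)\big].
$$
The partial derivative of $\sum_rw_r\ln(|w|/w_r)$ in $w_r$ is $\ln(|w|/w_r)$. Hence, for $0<s<t$,
$$
-\Phi'(s)=\sum_i\mathbb E\sum_{r\supseteq F_s+i}w^i_r\ln\frac{w^i_r/|w^i|}{w_r/|w|}.
$$

Fix $i$. For $r\ni i$, let $b$ range over the closed sets with $i\notin b$ and $b^i=r$, and put $v_r=w_r+\sum_bw_b$. The $v_r$ sum to $|w|$, and the relative entropy of $w^i/|w^i|$ with respect to $v/|w|$ is nonnegative. So the inner sum above is at least $\sum_rw^i_r\ln(v_r/w_r)$.

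Write $n(A,r)=\Pr[F_s=A,\ \mu(F_t)=r]$ and $\gamma_{b,i}=f(b)/f(b^i)$. Adding $i$ to a program gives meaning $r$ exactly when the old meaning was $r$ or one of the sets $b$. We obtain
$$
-\Phi'(s)\ge\sum_i\sum_{r\ni i}f(r)\sum_{A\subseteq r}\Big(n(A,r)+\sum_bn(A,b)\Big)\ln\Big(1+\sum_b\gamma_{b,i}\frac{n(A,b)}{n(A,r)}\Big). \tag{3}
$$

*Step 2: separating the steps.* Dropping every $b$ with $\gamma_{b,i}>1$ only decreases the right side of (3). For numbers $c_j\ge0$ and $0<\gamma_j\le1$,
$$
\Big(1+\sum_jc_j\Big)\ln\Big(1+\sum_j\gamma_jc_j\Big)\ \ge\ \sum_j(1+c_j)\ln(1+\gamma_jc_j).
$$
To see this, split the first factor as $(1+\sum\gamma_jc_j)+\sum(1-\gamma_j)c_j$. For the first part use the superadditivity of $(1+y)\ln(1+y)$, which is convex and vanishes at $0$. For the second part use the monotonicity of the logarithm. With $\psi_\gamma(c,a)=(a+c)\ln(1+\gamma c/a)$, we conclude that
$$
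-\Phi'(s)\ \ge\sum_{(b,i):\ \gamma_{b,i}\le1}f(b^i)\sum_{A\subseteq b}\psi_{\gamma_{b,i}}\big(n(A,b),\,n(A,b^i)\big). \tag{4}
$$

*Step 3: a single step.* Fix a step with $\gamma=\gamma_{b,i}\le1$, and put $r=b^i$. The function $(1+y)\ln(1+\gamma y)$ vanishes at $0$ and has second derivative $\gamma(2-\gamma+\gamma y)/(1+\gamma y)^2>0$ for $y\ge 0$. So $\psi_\gamma$ is convex and homogeneous, hence subadditive, and it is nonincreasing in $a$.

We have $\sum_{A\subseteq b}n(A,b)=\pi(b)$. We also have
$$
\sum_{A\subseteq b}n(A,r)\le y_s\,\pi(r),\qquad y_s=\frac{e^{-s}-q}{p}.
$$
Indeed, condition on a value of $F_t$ with meaning $r$. It contains a fact outside $b$. For $F_s\subseteq b$ to hold, that fact must arrive after time $s$, which has conditional probability $y_s$.

Put $x=\gamma\pi(b)/\pi(r)=\nu(b)/\nu(r)$. The inner sum in (4) is at least
$$
\psi_\gamma\big(\pi(b),y_s\pi(r)\big)=\big(\pi(b)+y_s\pi(r)\big)\ln\Big(1+\frac x{y_s}\Big)\ \ge\ \pi(b)\,\frac{e^{-s}}q\,\ln\Big(1+\frac x{y_s}\Big),
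$$
where the inequality uses (2). As $s$ goes from $0$ to $t$, $y_s$ goes from $1$ to $0$, and $dy_s=-e^{-s}ds/p$. So the last expression integrates to $\pi(b)(p/q)\phi(x)$. Integrating (4) proves the lemma. ∎

### A.3 Entropy from missing facts (Lemma 2)

*Overview.* We distribute the weight $\pi(r)^\alpha$ among the programs with meaning $r$. We do it so that, compared with the product measure of bias $\bar p$, only live facts contribute to the relative entropy, and a live fact is absent with conditional probability at least $\bar q$.

Here $\xi=q/p<1$. Put $\bar\xi=\xi^\alpha=\bar q/\bar p$. Then $\bar\xi>\xi$ and $\bar q>q$.

*Step 1: a sweep on down-sets.* Let $\mathcal G\subseteq2^L$ be nonempty and closed under taking subsets. Put
$$
W(\mathcal G)=\sum_{G\in\mathcal G}\xi^{|G|},\qquad \deg(G)=\#\{i\in L:G+i\in\mathcal G\}.
$$
The degree includes the facts $i\in G$. Start with the masses $a_0(G)=W(\mathcal G)^{\alpha-1}\xi^{|G|}$, whose total is $W(\mathcal G)^\alpha$.

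In round $i=1,\dots,N$, take each pair $G,\ G+i\in\mathcal G$ with $i\notin G$, and update its masses by
$$
(a,a')\ \longmapsto\ \big(\min\{a,\ \bar p(a+a')\},\ \max\{a',\ \bar q(a+a')\}\big).
$$
This moves mass from $G$ to $G+i$ until $G+i$ holds at least a fraction $\bar q$ of the pair's total. The update is homogeneous, and both outputs are nondecreasing in both inputs. Let $a_i$ be the masses after round $i$, and let $a_{\mathcal G}=a_N$. We claim three properties.

**(a)** If $\mathcal G\subseteq\mathcal G'$, then $a_{\mathcal G'}\le a_{\mathcal G}$ on $\mathcal G$.

The inequality holds initially because $\alpha<1$. Each round preserves it on pairs inside $\mathcal G$, by monotonicity of the update. A member of $\mathcal G$ whose partner lies in $\mathcal G'\setminus\mathcal G$ is the smaller set of its pair. It can only lose mass in the process on $\mathcal G'$, and it keeps its mass in the process on $\mathcal G$.

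**(b)** Let $J$ be disjoint from every member of $\mathcal G$, and let $\mathcal G*J=\{G\cup J':G\in\mathcal G,\ J'\subseteq J\}$. Then
$$
a_{\mathcal G*J}(G\cup J)=a_{\mathcal G}(G)\,(\bar q\,p^{-\alpha})^{|J|}.
$$

The initial mass of $G\cup J'$ is $a_0(G)$ times a factor $p^{-\alpha}q$ for each fact of $J'$ and a factor $p^{-\alpha}p$ for each fact of $J\setminus J'$. A round $i\in J$ replaces $(p,q)$ by $(\bar p,\bar q)$ in the factor of $i$, leaving $p^{-\alpha}$ in place. By homogeneity, every other round acts on the first factor as it does in $\mathcal G$.

**(c)** $\displaystyle\sum_Ga_{\mathcal G}(G)\ln\frac{\bar\xi^{|G|}}{a_{\mathcal G}(G)}\ \ge\ \ln z\,\sum_Ga_{\mathcal G}(G)\deg(G).$

*Step 2: proof of (c).* Write $W=W(\mathcal G)$ and $[i]=\{1,\dots,i\}$, and set
$$
V_i=\sum_Ga_i(G)\ln\frac{\bar\xi^{|G\cap[i]|}\,\xi^{|G\setminus[i]|}}{a_i(G)} .
$$
Thus $V_N$ is the left side of (c). Let $d_i$ be the final mass of $\mathcal G_i=\{G\in\mathcal G:G+i\in\mathcal G\}$. The right side of (c) is $\ln z\sum_id_i$. Since $\mathcal G_i$ is a down-set and mass moves only to larger sets, $\mathcal G_i$ has mass at least $d_i$ at all times.

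Let $\mathbf G$ have law $\xi^{|G|}/W$ on $\mathcal G$. Given $\mathbf G-i$, the fact $i$ lies in $\mathbf G$ with probability $q$ if $\mathbf G+i\in\mathcal G$, and with probability $0$ otherwise. So $\mathbb E|\mathbf G|=q\,\mathbb E\deg(\mathbf G)$, and the chain rule gives $H(\mathbf G)\ge h(q)\,\mathbb E\deg(\mathbf G)$. This yields the biased edge-isoperimetric inequality
$$
\ln W=H(\mathbf G)+\mathbb E|\mathbf G|\ln\xi\ \ge\ \ln(1/p)\,\mathbb E\deg(\mathbf G).
$$
Consequently
$$
V_0=(1-\alpha)W^\alpha\ln W\ \ge\ (1-\alpha)\ln(1/p)\sum_id_i .
$$

In round $i$, sets outside $\mathcal G_i$ contribute equally to $V_{i-1}$ and $V_i$. Consider a pair in which $G+i$ holds a fraction $y$ of the mass before the round, and $y'=\max\{y,\bar q\}$ after it. Per unit of mass, its contribution changes by
$$
\big(h(y')+y'\ln\bar\xi\big)-\big(h(y)+y\ln\xi\big).
$$
If $y\le\bar q$, the first bracket is $\ln(1/\bar p)$ and the second is at most $\ln(1+\xi)=\ln(1/p)$. The change is then at least $\ln(p/\bar p)>0$. If $y>\bar q$, the change is $y\ln(\bar\xi/\xi)$, which exceeds its value at $y=\bar q$.

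Hence $V_i-V_{i-1}\ge d_i\ln(p/\bar p)$. Summing proves (c), because $(1-\alpha)\ln(1/p)+\ln(p/\bar p)=\ln z$.

*Step 3: weights on programs.* For closed $r$, the family $\mathcal G(r)=\{G\subseteq r:\mu(r\setminus G)=r\}$ is a down-set, and $\pi(r)=p^{|r|}q^{N-|r|}W(\mathcal G(r))$. Each program is uniquely $F=r\setminus G$ with $r$ closed and $G\in\mathcal G(r)$. Define
$$
M(F)=\big(p^{|r|}q^{N-|r|}\big)^\alpha\,a_{\mathcal G(r)}(G).
$$
The programs with meaning $r$ have total weight $\pi(r)^\alpha$.

A fact $i$ is dead at $F$ exactly when $G+i\in\mathcal G(r)$. So the number of live facts is $\ell(F)=N-\deg(G)$. The product measure of bias $\bar p$ is
$$
\bar P(F)=z^{-N}\big(p^{|r|}q^{N-|r|}\big)^\alpha\,\bar\xi^{|G|}.
$$
The log-sum inequality and (c) now give
$$
Z\ln Z\ \le\ \sum_FM(F)\ln\frac{M(F)}{\bar P(F)}\ \le\ \ln z\,\sum_FM(F)\,\ell(F). \tag{5}
$$

*Step 4: live facts are often absent.* Suppose $i\notin b=\mu(F)$. Write $F=b\setminus G$, $r=b^i$ and $J=r\setminus(b+i)$. Then $F+i=r\setminus(G\cup J)$. Adding $i$ to any program with meaning $b$ gives meaning $r$, so $\mathcal G(b)*J\subseteq\mathcal G(r)$. By (a), (b) and $z>1$,
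$$
\frac{M(F+i)}{M(F)}\ \le\ \Big(\frac pq\Big)^{\alpha(|J|+1)}(\bar q\,p^{-\alpha})^{|J|}=\frac{\bar p}{\bar q}\,z^{-|J|}\ \le\ \frac{\bar p}{\bar q}.
$$
Therefore
$$
\sum_FM(F)\ell(F)=\sum_F\sum_{i\notin\mu(F)}\big(M(F)+M(F+i)\big)\ \le\ \frac1{\bar q}\sum_FM(F)\big(N-|\mu(F)|\big)=\frac{ZU}{\bar q}.
$$
Together with (5), this proves the lemma. ∎

### A.4 Monotonicity (Theorem 1)

Since $\operatorname{rate}_\alpha\to\operatorname{rate}_1$ pointwise as $\alpha\uparrow1$, it suffices to prove monotonicity for $0<\alpha<1$. Use the notation (1) and put $f=\nu/\pi$. By (2), every step satisfies
$$
\gamma_{b,i}=\frac{f(b)}{f(b^i)}=\Big(\frac{\pi(b)}{\pi(b^i)}\Big)^{\alpha-1}\ \ge\ \gamma_0:=\xi^{\alpha-1}=\frac{p\,\bar q}{q\,\bar p}.
$$

*Step 1: the derivative.* For a step $(b,i)$ we have $\Pr[\mu(F-i)=b]=\pi(b)/q$. So for any fixed $g:\Omega\to\mathbb R$,
$$
\sum_rg(r)\frac{d\pi(r)}{dp}=\sum_i\mathbb E\big[g(\mu(F+i))-g(\mu(F-i))\big]=\frac1q\sum_{(b,i)}\pi(b)\big(g(b^i)-g(b)\big).
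$$
Taking $g=f$ at the current value of $p$, and differentiating $z$ directly, gives
$$
(\ln Z)'=\frac{\alpha}{pq}\,\Delta,\qquad(\ln z)'=\frac\alpha{pq}(\bar p-p),\qquad \Delta:=p\sum_{(b,i)}\nu(b)\Big(\frac1{\gamma_{b,i}}-1\Big).
$$
Now $\operatorname{rate}_\alpha=\ln Z/(N\ln z)$ and $\ln z>0$. By continuity, it is enough to show for $p\ne\frac12$ that
$$
\Delta\ \le\ (\bar p-p)\,\frac{\ln Z}{\ln z}. \tag{6}
$$

*Step 2: $p>\frac12$.* The sum of $\nu(b)$ over all steps is $U$. Hence
$$
\Delta\le p\,(1/\gamma_0-1)\,U=(\bar p-p)\,U/\bar q .
$$
Since $\bar p-p<0$, Lemma 2 gives (6).

*Step 3: $p<\frac12$, reduction to one variable.* Now $\bar p>p$ and $\gamma_0<1$. Put $\kappa=\ln z/(\bar p-p)$, so that (6) reads $\ln Z\ge\kappa\Delta$. The definition of $\nu$ gives
$$
\ln Z=(1-\alpha)H(\nu)-\alpha D(\nu\|\pi), \tag{7}
$$
where $D$ is relative entropy.

We bound $D$ by tensorization (Boucheron et al., 2013, Chapter 4). For a positive function $g$ of independent variables, this says that $\operatorname{Ent}g\le\sum_i\mathbb E\operatorname{Ent}_ig$. Here $\operatorname{Ent}g=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$, and $\operatorname{Ent}_i$ is the same functional in the $i$-th variable alone. Take $g=f(\mu(F))$. Dead facts contribute nothing, and we get
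$$
D(\nu\|\pi)\le\sum_{(b,i)}\omega_{b,i}\,\eta(\gamma_{b,i}),
$$
where
$$
\omega_{b,i}=\frac{\pi(b)f(b^i)}q,\qquad\eta(\gamma)=q\gamma\ln\gamma-(p+q\gamma)\ln(p+q\gamma).
$$

Also $\Delta=pq\sum\omega_{b,i}(1-\gamma_{b,i})$, and $\nu(b)/\nu(b^i)=x(\gamma_{b,i})$ with $x(\gamma)=\gamma^{-\alpha/(1-\alpha)}$. Lemma 1 and (7) therefore give
$$
\ln Z-\kappa\Delta\ \ge\ \sum_{(b,i)}\omega_{b,i}\,\Gamma(\gamma_{b,i}),
$$
where
$$
\Gamma(\gamma)=\mathbf 1[\gamma\le1]\,(1-\alpha)\,p\,\phi(x(\gamma))-\alpha\,\eta(\gamma)-\kappa pq(1-\gamma).
$$

*Step 4: $\Gamma\ge0$ on $[\gamma_0,\infty)$.* Let $t=\ln(1/q)$. The function $-\ln(1-y)/y$ is increasing, so $p\ln(1/\bar q)\ge\bar p\,t$. Since $\ln z=\ln(1/\bar q)-\alpha t$, it follows that $p\ln z\ge\alpha t(\bar p-p)$. In other words,
$$
\kappa p\ge\alpha t. \tag{8}
$$
Moreover $\eta(1)=0$ and $\eta'(\gamma)=qt-q\ln\big(1+\frac p{q\gamma}\big)\le qt$. For $\gamma>1$ this gives $\Gamma(\gamma)\ge q(\gamma-1)(\kappa p-\alpha t)\ge0$.

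For $\gamma_0\le\gamma\le1$, put $x=x(\gamma)$ and $\theta=px/(q\gamma)$. Then $\theta\le1$, because $x/\gamma=\gamma^{-1/(1-\alpha)}\le\xi$. Using $\phi'(x)=\ln(1+1/x)$, we find on this interval
$$
\Gamma'(\gamma)=\alpha q\Big[\ln\Big(1+\frac\theta x\Big)-\theta\ln\Big(1+\frac1x\Big)\Big]+q(\kappa p-\alpha t)\ \ge\ 0,
$$
by concavity of the logarithm and (8). Finally $x(\gamma_0)=\bar q/\bar p$, and substitution gives
$$
\frac{\bar p}p\,\Gamma(\gamma_0)=(1-\alpha)h(\bar p)-\alpha\Big(\bar p\ln\frac{\bar p}p+\bar q\ln\frac{\bar q}q\Big)-\kappa(\bar p-p)=\ln z-\ln z=0 .
$$
This proves (6), and with it monotonicity.

*Step 5: strictness.* Let $0<\alpha\le1$. The rate is real-analytic and nonincreasing, so it is either strictly decreasing or constant.

Let $K$ be the set of facts $i$ for which $L-i$ is closed. Such a fact lies in $\mu(F)$ only if it lies in $F$. If $L=K\cup\mu(\emptyset)$, then $\mu(F)=F\cup\mu(\emptyset)$ for all $F$.

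Otherwise choose $j\notin K\cup\mu(\emptyset)$. The $|K|+1$ sets $\mu(\{i\})$, $i\in K+j$, differ from each other and from $\mu(\emptyset)$. Each has probability between $pq^{N-1}$ and $Np$, while $\pi(\mu(\emptyset))\ge q^N$. Hence
$$
\liminf_{p\to0}N\operatorname{rate}_\alpha(p)\ge|K|+1 .
$$
On the other hand $\pi(r)\le q^{N-|r|}$, and exactly $|K|$ closed sets miss a single fact. Hence
$$
\limsup_{p\to1}N\operatorname{rate}_\alpha(p)\le|K| .
$$
So the rate is not constant. ∎

### A.5 Reimer's theorem as a limit (Corollary 1)

The complements of the members of $\mathcal A$ include $L$ and are closed under intersection. So they are the closed sets of a fact template. Fix $0<\lambda<1$, put $q=\lambda^{1/\alpha}$, and let $\alpha\to0$. From $p^Nq^{N-|r|}\le\pi(r)\le q^{N-|r|}$ we get $Z\to\sum_A\lambda^{|A|}$, and also $z\to1+\lambda$.

A larger $\lambda$ corresponds to a smaller $p$, so Theorem 1 gives the first claim. The derivative at $\lambda=1$ is then nonnegative, which says that $\frac{\ln2}{|\mathcal A|}\sum_A|A|\ge\frac12\ln|\mathcal A|$. ∎

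### A.6 Every monotone curve occurs (Theorem 2)

Necessity follows from Theorem 1. For sufficiency, take $n$ *trigger* facts and $n^2$ *target* facts. For $1\le j\le n^2$, let $k_j$ be the number of $l\in\{0,\dots,n\}$ with $j\le n^2g(l/n)$. Let $\mathrm{BK}$ derive target $j$ from any $k_j$ distinct triggers.

As $g$ is nonincreasing, $l<k_j$ if and only if $j\le n^2g(l/n)$. So when $l$ triggers are declared, exactly $\lfloor n^2g(l/n)\rfloor$ targets are live. The triggers are always live, and the template is acyclic. With $B\sim\mathrm{Bin}(n,p)$, Proposition 1 gives
$$
\operatorname{rate}_1(p)=\frac{n+\mathbb E\lfloor n^2g(B/n)\rfloor}{n+n^2}=\mathbb E\,g(B/n)+O(1/n).
$$
The Bernstein polynomials $\mathbb E\,g(B/n)$ converge uniformly to $g$. ∎

### A.7 Redundancy of a random digraph (Theorem 3)

*Part (i).* Fix $i=(u,v)$, and let $F^\circ$ be the digraph that $F$ induces on the other $m-2$ vertices. For $x,y\in\{u,v\}$, let $E_{xy}$ be the event that there are vertices $w,w'$ of $F^\circ$, possibly equal, such that $(x,w),(w',y)\in F$ and $w$ reaches $w'$ in $F^\circ$. The four events have the same probability. That probability is $\delta$, since $E_{uv}$ says that $i$ is dead.

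If $i\in\mu(\mu(F+i)-i)$, then $F+i$ contains a walk from $u$ to $v$ that visits $F^\circ$. A maximal stretch of the walk inside $F^\circ$ witnesses one of the four events. Hence
$$
\delta^*\le\Pr\Big[\bigcup_{x,y}E_{xy}\Big]\le4\delta, \tag{9}
$$
and Proposition 1 gives (i).

*Part (ii), $c\le1$.* For $c<1$, counting paths gives
$$
1-(1-p^2)^{m-2}\le\delta\le\sum_{l\ge2}m^{l-1}p^l ,
$$
so $\delta=\Theta(1/m)$. For $c=1$ we have $\mathbb E|R|=\Theta(m^{4/3})$ (Tiwari et al., 2026, Theorem 3), so $\delta=(\mathbb E|R|-pN)/(qN)=\Theta(m^{-2/3})$. Now apply (i).

*Part (ii), $c>1$.* Call a strong component the *giant* if it is the only one with more than $\zeta^2m/2$ vertices. Let $\mathrm{In}$ be the set of vertices that reach the giant and $\mathrm{Out}$ the set reached from it. Both include the giant, and both are empty if there is none.

We use the following facts (Karp, 1990; Łuczak, 1990), which apply to both $F$ and $F^\circ$:

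- a giant exists with probability $1-o(1)$;
- $|\mathrm{In}|/m$ and $|\mathrm{Out}|/m$ tend to $\zeta$ in probability;
- the expected number of reachable ordered pairs is $(\zeta^2+o(1))m^2$.

Every pair in $\mathrm{In}\times\mathrm{Out}$ is reachable, so the expected number of other reachable pairs is $o(m^2)$. Put $\rho=\zeta^2(2-\zeta)^2$.

*Upper bound.* Let $O$ and $I$ be the sets of out-neighbours and in-neighbours of $\{u,v\}$ in $F^\circ$. They are independent of each other and of $F^\circ$, and each contains every vertex independently with probability $2p-p^2$. Let $A_i$ be the event that $O$ meets $\mathrm{In}(F^\circ)$ and $I$ meets $\mathrm{Out}(F^\circ)$. Then
$$
\Pr[A_i]\to(1-e^{-2c\zeta})^2=\big(1-(1-\zeta)^2\big)^2=\rho .
$$
If some $E_{xy}$ holds and $A_i$ fails, then $O\times I$ contains a reachable pair of $F^\circ$ outside $\mathrm{In}\times\mathrm{Out}$. This has probability $o(m^2)\cdot O(p^2)=o(1)$. By (9), $\operatorname{red}\le\delta^*\le\rho+o(1)$.

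*Lower bound.* Let $F'=F\setminus(\mathrm{In}(F)\times\mathrm{Out}(F))$. A path that uses a removed arc starts in $\mathrm{In}(F)$ and ends in $\mathrm{Out}(F)$. So
$$
R=\mu(F')\cup\big(L\cap(\mathrm{In}(F)\times\mathrm{Out}(F))\big).
$$
Thus $R$ is determined by $F'$ and two sets of vertices. Subadditivity of entropy and concavity of $h$ give
$$
H(R)\le2m\ln2+N\,h\big(\mathbb E|F'|/N\big). \tag{10}
$$

Suppose that $F$ has a giant, that $i=(u,v)\in F$, and that $A_i$ holds. The giant of $F^\circ$ then lies in the giant of $F$. Using the arc $i$ if necessary, $u$ reaches it and $v$ is reached from it. So $i\notin F'$.

The event $A_i$ is independent of $\{i\in F\}$, and $\mathbb E[\,|F|;\ F\text{ has no giant}\,]=o(m)$ by Cauchy–Schwarz. Hence $\mathbb E|F'|\le(1-\rho+o(1))\,pN$. Since $H(F)=Nh(p)\sim cm\ln m$, inequality (10) gives $H(R)\le(1-\rho+o(1))H(F)$. Therefore $\operatorname{red}\ge\rho-o(1)$. ∎
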